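# LiD-Vote: List-Decodable Federated Learning from Votes Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

List-decodable federated learning withstands a malicious majority by using two channels. Clients upload model updates, and they vote among $q+1$ candidate models, where $q=\lfloor 1/\gamma\rfloor$ and $\gamma$ is the honest fraction. This paper asks whether the votes suffice on their own. A tally may reveal only one candidate that is *not* the best. We show that the server can still minimize every bounded convex loss on $[0,1]^d$ to accuracy $\varepsilon$, with the optimal list size $q$, in time polynomial in $d$, $1/\gamma$ and $\log(1/\varepsilon)$. No smoothness or strong convexity is needed. The attackers may collude and know the loss, but their votes must depend only on the current ballot. For attackers with memory we prove a weaker result, which covers strongly convex and smooth losses. We also show that $\Omega(qd\log(1/\varepsilon))$ elections are necessary as $\varepsilon\to0$.

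## 1 Introduction

In federated learning, a server trains a model with the help of clients that it cannot verify. When most clients are Byzantine, no single output can be trusted, because the attackers can imitate several honest populations. The natural goal is then a short list that contains one good model.

Liu et al. (2024) reach this goal with LiD-FL. Their server keeps $q=\lfloor1/\gamma\rfloor$ models. In each round a sampled client supplies an update, which creates one more model. All clients then vote, and the model with the fewest votes is dropped. For strongly convex and smooth losses, their convergence bound is linear in the condition number $\kappa$. All progress in that analysis comes from the updates, and the vote only preserves it.

In this paper, we ask **how much the server can learn from the votes alone**. We remove the updates, let the server nominate the candidates, and show it only the tallies. This is also the information available when each participant is an anonymous user who makes one choice and most users are bots.

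A rigged tally says very little. If $\gamma\le1/2$, the attackers can make a two-model ballot carry no information. With $q+1$ models, they can ensure that the server learns only the name of one model that is not the best. This is enough for a descent method, which only has to retain its best point, but the cost of descent grows with $\kappa$. The standard polynomial-time methods for general convex losses rely on a long sequence of correct cuts or membership answers. Following every alternative at every step would produce an exponentially long list.

We show that polynomial time is possible nonetheless. Our algorithm, LiD-Vote, runs a random walk on supersets of the sublevel sets. It uses elections to remove regions in which the walk gets lost.

**Main contributions.**

1) Against memoryless attacks, votes alone minimize every bounded convex loss on the cube with list size $q$ in time $\mathrm{poly}(d,1/\gamma,\log(1/\varepsilon))$ (Theorem 4.1). These attacks include arbitrary poisoning of validation data and both voting attacks tested by Liu et al. The polynomial has a very large degree, so the result concerns complexity and is not a practical method.

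2) Against fully adaptive attacks, $\tilde O(q\kappa d\log(1/\varepsilon))$ elections suffice for strongly convex and smooth losses (Theorem 5.1).

3) Even for quadratic losses and memoryless attacks, $\Omega(qd\log(1/\varepsilon))$ elections are necessary as $\varepsilon\to0$ (Theorem 5.2).

The first is the main result, and the other two have short proofs. We do not settle the case of general convex losses under adaptive attacks.

**Related work.** List-decodable learning goes back to Balcan et al. (2008) and Charikar et al. (2017). The latter work handles convex losses with access to the individual loss functions. Diakonikolas et al. (2024) study list-decodable optimization from gradients with oblivious noise. Our election rule is that of Liu et al. (2024).

With truthful feedback, convex optimization takes polynomial time given function values (Protasov 1996) or membership queries (Bertsimas and Vempala 2004). Comparison feedback is studied by Jamieson et al. (2012), Karabag et al. (2021), and Richtárik and Mahran (2026). Saha et al. (2023) allow queries that return the best of several points. Where these works allow noise, they remove it by repetition, which requires the correct answer to be the more likely one. Blum et al. (2023) consider an adversary who may return a better point, and Cheng et al. (2024) consider limited corruption of duels. We know of no earlier polynomial-time method for general convex losses when an adversary controls most of the votes in *every* query.

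Several of our tools are borrowed. A walk across sublevel sets of geometrically decreasing volume is used in diffusive nested sampling (Brewer et al. 2011). The stretch move is due to Goodman and Weare (2010). Turning a selector into a membership test by storing a few examples is an idea of Ko (1983). The symmetry argument that we use for it resembles the sampling lemma of Gärtner and Welzl (2001). Lemma 4.3 is a form of the Dirichlet principle (see Lyons and Peres 2016). The new ingredients are a way to find negative examples with no trusted comparison, and a proof that filtering on them repairs the walk in polynomially many rounds.

**Outline.** Section 2 defines the model, and Section 3 describes LiD-Vote. Section 4 proves the main theorem, with one inequality deferred to the appendix. Section 5 treats adaptive attacks and the lower bound.

## 2 Preliminaries

### 2.1 Problem Setup

Let $W=[0,1]^d$. The loss $f:W\to[0,1]$ is convex and continuous, with minimum $f^*=f(w^*)$. There are $m$ clients, of which $k=\gamma m$ are honest. We set $q=\lfloor1/\gamma\rfloor$, so that $k>m/(q+1)$. Given $\varepsilon\in(0,1)$, the server must output at most $q$ models, one of which has loss at most $f^*+\varepsilon$. It computes with real numbers and can sample uniformly from an interval.

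### 2.2 Byzantine Voting

In an *election*, the server announces a ballot of $q+1$ models, and each client votes for one. An honest client estimates each loss to within $\eta$ and votes for the smallest estimate. This is the $(\eta,1)$-accurate validation oracle of Liu et al. Clients send nothing else, and the server sees only the tally. The *loser* is the entry with the fewest votes, with ties broken by position.

Elections are *memoryless* if, given the entire past, the distribution of the loser is a fixed measurable function of the ballot. That function may depend arbitrarily on $f$ and on the server's algorithm. An *adaptive* attack may also use the past.

A *knockout* reduces a sequence of $N$ models to a short list. It starts with the first $q$ entries. It then repeatedly appends the next entry, holds an election, and drops the loser. If $N\le q$, all entries survive.

**Lemma 2.1.** *Under any attack, at most $q$ entries survive a knockout. If an entry $w$ is dropped, then some other entry has loss at most $f(w)+2\eta$. The best survivor is within $2\eta N$ of the best entry.*

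*Proof.* If an entry beats all others on a ballot by more than $2\eta$, it receives at least $k>m/(q+1)$ votes and cannot lose. This proves the second claim. It also shows that each election raises the best remaining loss by at most $2\eta$. ∎

## 3 Learning from Votes Alone

Let $\delta\in(0,1)$ be the allowed failure probability. For a sufficiently large absolute constant $B_0$, set
$$T=\lceil d\log_2(2/\varepsilon)\rceil,\qquad B=\lceil\max\{B_0,\ q,\ T,\ 2\log_2(1/\delta)\}\rceil,$$
$$L=B^7,\qquad M=B^{24},\qquad n=R=B^{26}.$$

LiD-Vote has $T$ stages. Stage $t$ produces a finite set $A_t\subset W$ of *anchors*, some of which should lie in the sublevel set of volume $2^{-t}$. It uses a random walk on
$$\Omega=\{o\}\cup\big(W\times\{1,\dots,t\}\big).$$
We call $o$ the *root* and $s$ the *level* of the state $(w,s)$. Each move of the walk has two steps.

**Step 1. Proposal.** From $o$, with probability $1/2$, propose $(w,1)$ with $w$ uniform in $W$. From $(w,s)$, do one of the following.

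- With probability $1/2$, propose $(w,s+1)$ if $s<t$.
- With probability $1/4$, propose $(w,s-1)$, which means $o$ when $s=1$.
- With probability $1/4$, try a *stretch* if $s<t$ and $A_s\ne\emptyset$. Choose $c\in A_s$ and $u\in[-1/d,1/d]$ uniformly, and let $w'=c+e^u(w-c)$. If $w'\in W$, propose $(w',s)$ with probability $\min\{1,e^{du}\}$.

In all remaining cases the walk stays where it is.

**Step 2. Screening.** A *group* is a finite multiset of non-root states. The state $(w,s)$ *passes* a group if $w$ survives a knockout of $w$ and the group's level-$s$ models, taken in uniformly random order. A *filter* consists of $B$ groups, and a state passes it by passing at least one of them. The root always passes. The walk moves to the proposed state if that state passes all current filters. These knockouts are run afresh at every move.

The server uses the walk in two experiments. Each has an independent lifetime $\tau$ with $\Pr\{\tau\ge i\}=(n/(n+1))^i$.

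- A *draw* runs the walk from $o$ for $\tau$ moves and returns the endpoint.
- A *return trial* runs the walk from a given state for $\tau$ moves. It succeeds if the walk is at $o$ at some time, including time zero.

A state is declared *lost* if $M$ independent return trials from it all fail.

> **Algorithm 1: LiD-Vote**
>
> Let $A_0$ consist of $B$ uniform points of $W$.
>
> For each stage $t=1,\dots,T$, discard all filters, set $A_t=\emptyset$, and run rounds $j=0,\dots,R-1$:
>
> 1. **Check.** Make $L$ draws. If at least $B^2/2$ of them equal $o$, make $L$ fresh draws, let $A_t$ be their level-$t$ models, and end the stage.
> 2. **Bulk filter.** Form $B$ independent groups. Each consists of the non-root states among $8B^3$ draws.
> 3. **Lost filter.** Form $B$ independent groups. Each consists of the states declared lost among $8(n+1)B^3$ draws.
> 4. Add these two filters to the current filters.
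>
> Return the survivors of a knockout of $A_0\cup\dots\cup A_T$.

**Remark I. Sizes of the list and the ballot.** The list size $q$ is necessary for small $\varepsilon$ and $\delta$. Indeed, $q$ blocks of $k$ clients can vote sincerely for losses with disjoint sets of $\varepsilon$-optimal models, and any block could be the honest one. A ballot also needs $q+1$ entries. On a shorter ballot, the attackers can raise every entry to $k$ votes and give the remainder to the first entry.

**Remark II. Purpose of the filters.** A group of bad models cannot eliminate a good model. By symmetry, it does eliminate most models that are distributed like its own members. The difficulty is to find bad models without comparing losses. If the draws are spread over a large volume, most of them must be bad, and the bulk filter uses them. However, the walk may also escape through narrow passages that carry few draws. The lost filter closes these passages. It is safe because the walk usually finds its way back to the root from a good model.

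## 4 Analysis

**Theorem 4.1.** *Suppose that elections are memoryless and $\eta\le\varepsilon B^{-28}$. Then Algorithm 1 returns at most $q$ models, and with probability at least $1-\delta$ one of them has loss at most $f^*+\varepsilon$. Its expected numbers of elections and arithmetic operations are polynomial in $d$, $1/\gamma$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.*

We begin with the sets that the filters must preserve. Contracting $W$ toward $w^*$ with ratio $\varepsilon/2$ shows that $\mathrm{vol}\{f\le f^*+\varepsilon/2\}\ge(\varepsilon/2)^d$. Let $t^*$ be the largest integer with
$$2^{-t^*}\ge\mathrm{vol}\{f\le f^*+\varepsilon/2\}.$$
Then $0\le t^*\le T$. The volume of $\{f\le h\}$ is continuous for $h>f^*$. So for each $1\le s\le t^*$ there is $h_s\ge f^*+\varepsilon/2$ with $\mathrm{vol}\{f\le h_s\}=2^{-s}$. For $0\le j\le R$, define
$$K_{s,j}=\{w\in W: f(w)\le h_s-2\eta j\}.$$
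These convex sets decrease in both indices. We have $2\eta R\le\varepsilon/(4d)$, so contracting $K_{s,0}$ toward $w^*$ with ratio $1-1/(2d)$ gives a subset of $K_{s,R}$. Hence
$$1/2\le 2^s\,\mathrm{vol}(K_{s,j})\le1.\tag{1}$$

Level $s$ is *anchored* if $A_s\cap K_{s,R}$ contains the vertices of a $d$-simplex whose barycentric coordinates each vary by at most $8d$ over $K_{s,0}$. Until the proof of the theorem, we fix a stage $t\le t^*$ and assume that levels $1,\dots,t-1$ are anchored. Put
$$\mathcal K_j=\{o\}\cup\bigcup_{s\le t}K_{s,j}\times\{s\}.$$

We next describe the walk. Let $\pi$ be the measure with mass $1$ at $o$ and density $2^s$ on level $s$. The proposal kernel $P$ is reversible for $\pi$. For moves between levels, this is the identity $2^s/2=2^{s+1}/4$. A stretch with $u<0$ is proposed with probability equal to its Jacobian $e^{du}$, which balances the inverse stretch.

Given the current filters, let $a(x)$ be the probability that $x$ passes all of them. This is well defined because elections are memoryless. The walk is then a Markov chain whose kernel $P_a$ is reversible for $\pi_a=a\pi$. For bounded measurable $g,h$, define
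$$\mathcal E_a(g,h)=\frac12\iint(g(x)-g(y))(h(x)-h(y))\,a(x)a(y)\,\pi(dx)P(x,dy),$$
$$Q_a(g,h)=\int gh\,d\pi_a+n\,\mathcal E_a(g,h).$$
Reversibility gives $\mathcal E_a(g,h)=\int h\,(g-P_ag)\,d\pi_a$.

Round $j$ is *safe* if $a=1$ on $\mathcal K_j$ at its start. The following Poincaré inequality is proved in Appendix A. It makes no assumption on $a$ outside $\mathcal K_j$.

**Lemma 4.2.** *In a safe round $j$, every bounded measurable $g$ satisfies*
$$\int_{\mathcal K_j}(g-g(o))^2\,d\pi\le B^{20}\,\mathcal E_a(g,g).$$

Let $\mu$ be the law of a draw, and let $\varphi(x)$ be the success probability of a return trial from $x$. Our potential function is
$$V=\int\varphi\,d\pi_a .$$

**Lemma 4.3.** *We have $\mu=\varphi\pi_a/V$, $\mu(\{o\})=1/V$ and $V\le n+1$. Moreover, $Q_a(\varphi,g)=Vg(o)$ for every bounded measurable $g$, and*
$$V=Q_a(\varphi,\varphi)=\min\{Q_a(g,g):g(o)=1\}.$$

*Proof.* Let $U(x,\cdot)$ be the law of the endpoint after $\tau$ moves from $x$. This kernel is reversible for $\pi_a$. Since $\tau$ is geometric, $U(x,\{o\})=\varphi(x)U(o,\{o\})$. Therefore, for every measurable $E$,
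$$\mu(E)=\int_EU(x,\{o\})\,d\pi_a(x)=U(o,\{o\})\int_E\varphi\,d\pi_a .$$
Taking $E=\Omega$ gives $1/V=U(o,\{o\})\ge\Pr\{\tau=0\}=1/(n+1)$.

Conditioning on the first move gives
$$nP_a\varphi=(n+1)\varphi\quad\text{on }\Omega\setminus\{o\}.\tag{2}$$
So $Q_a(\varphi,g)=\int g\,((n+1)\varphi-nP_a\varphi)\,d\pi_a$ is a constant multiple of $g(o)$. Taking $g=1$ shows that the constant is $V$. Finally, $\varphi(o)=1$. If $g(o)=1$, then $Q_a(\varphi,g-\varphi)=0$, and hence $Q_a(g,g)=V+Q_a(g-\varphi,g-\varphi)\ge V$. ∎

In particular $n\mathcal E_a(\varphi,\varphi)\le V$. By Lemma 4.2, a safe round $j$ satisfies
$$\int_{\mathcal K_j}(1-\varphi)^2\,d\pi\le B^{20}V/n.\tag{3}$$

**Lemma 4.4.** *Let $\nu$ be a measure on $\Omega\setminus\{o\}$ of total mass at most one. Suppose each group of a filter comes from $N$ independent trials, each of which yields a state according to $\nu$ or yields nothing. Let $b(x)$ be the probability that $x$ passes the resulting filter. Then $\mathbf E\int b\,d\nu\le B^3/N$.*

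*Proof.* Perform $N+1$ independent trials. On each level, run a knockout of the outcomes in uniformly random order. At most $qt\le B^2$ outcomes survive. By symmetry, the first trial yields a survivor with probability at most $B^2/(N+1)$. Since elections are memoryless, this probability equals the expected $\nu$-integral of the pass probability for one group. Summing over the $B$ groups proves the claim. ∎

The next lemma shows that the potential falls at a fixed relative rate, whatever the shape of the region accepted by the filters.

**Lemma 4.5.** *Suppose $V>B^5$ at the start of a round. Let $V'$ be the potential after the two new filters are added. Then*
$$\mathbf E[V']\le\Big(1-\frac1{4M}\Big)V.$$

*Proof.* Let $b(x)$ be the probability that $x$ passes both new filters, so that $a$ becomes $ab$. Put $\theta=1/(2M)$ and $\psi=\min\{\varphi,\theta\}$. By Lemma 4.3,
$$V'\le Q_{ab}(\varphi,\varphi)=Q_{ab}(\varphi,\varphi-\psi)+Q_{ab}(\varphi,\psi).$$

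The function $\varphi-\psi$ is a nonnegative, nondecreasing function of $\varphi$. Thus all integrands in the first term are nonnegative, and $b\le1$ gives
$$Q_{ab}(\varphi,\varphi-\psi)\le Q_a(\varphi,\varphi-\psi)=(1-\theta)V.$$

For the second term, we first have $\int\varphi\psi b\,d\pi_a\le\theta V\int b\,d\mu$. By symmetry, we may compute $\mathcal E_{ab}(\varphi,\psi)$ over the pairs with $\varphi(x)>\varphi(y)$, omitting the factor $1/2$. For such pairs,
$$(\varphi(x)-\varphi(y))(\psi(x)-\psi(y))\,b(x)b(y)\le\theta\,\varphi(x)\,b(y)\,\mathbf 1\{\varphi(y)<\theta\}.$$
Integrating over $x$ and applying (2) gives
$$n\,\mathcal E_{ab}(\varphi,\psi)\le\theta\int_{\{\varphi<\theta\}}b\cdot nP_a\varphi\,d\pi_a=\theta(n+1)V\int_{\{\varphi<\theta\}}b\,d\mu .$$

A trial for the lost filter yields a state according to $\nu=(1-\varphi)^M\mu$. On $\{\varphi<\theta\}$ we have $(1-\varphi)^M\ge1/2$. Combining these bounds,
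$$\frac{V'}V\le1-\theta+\theta\int b\,d\mu+2\theta(n+1)\int b\,d\nu .$$
Lemma 4.4 for the bulk filter gives $\mathbf E\int b\,d\mu\le1/8+\mu(\{o\})\le1/4$. For the lost filter it gives $\mathbf E\int b\,d\nu\le1/(8(n+1))$. Hence $\mathbf E[V']\le(1-\theta/2)V$. ∎

**Lemma 4.6.** *If round $j$ is safe and $V>B^5$, then round $j+1$ is safe with probability at least $1-2^{1-B}$.*

*Proof.* Call a group *clean* if it contains no state of $\mathcal K_j$. Every level-$s$ model in a clean group has loss greater than $h_s-2\eta j$. By Lemma 2.1, every state of $\mathcal K_{j+1}$ passes that group with probability one. Each filter has $B$ independent groups, so it suffices to show that each group is clean with probability at least $1/2$.

By (1), we have $\mu(\mathcal K_j\setminus\{o\})\le t/V\le B^{-4}$. So a bulk group fails to be clean with probability at most $8/B$.

For a lost group, we use $\varphi(1-\varphi)^{M-2}\le1/(M-1)$ and (3):
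$$\nu(\mathcal K_j)=\frac1V\int_{\mathcal K_j}\varphi(1-\varphi)^M\,d\pi\le\frac1{V(M-1)}\int_{\mathcal K_j}(1-\varphi)^2\,d\pi\le\frac{B^{20}}{n(M-1)}.$$
So it fails to be clean with probability at most $8(n+1)B^3\,\nu(\mathcal K_j)\le16B^{23}/(B^{24}-1)\le1/2$. ∎

**Lemma 4.7.** *Suppose the stage ends in a safe round with $V\le4B^5$. Then, with probability $1-e^{-\Omega(B^2)}$, level $t$ is anchored. If $t=t^*$, then with the same probability $A_t$ contains a model of loss at most $f^*+\varepsilon/2$.*

*Proof.* By (3), the part of $\mathcal K_j$ on which $\varphi<1/2$ has $\pi$-mass at most $16/B\le1/8$. Call $E\subseteq K_{t,R}$ *large* if $2^t\mathrm{vol}(E)\ge1/4$. A large set satisfies
$$\mu(E\times\{t\})\ge\frac{(1/2)(1/4-1/8)}{4B^5}=\frac1{64B^5}=:p.$$
Note that $pL=B^2/64$ and $d\le B$.

The set $K_{t,R}$ is large, so it receives at least $d+1$ of the $L$ draws with probability $1-e^{-\Omega(B^2)}$. These points are almost surely in general position. Among them, choose a simplex of maximum volume, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. Replacing vertex $i$ by a point $c$ multiplies the volume by $|\lambda_i(c)|$. Hence no anchor lies in any of the sets $K_{t,R}\cap\{|\lambda_i|>1\}$.

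Each such set is determined by $d+1$ draws. By a union bound over those draws and over $i$, the probability that one of these sets is large is at most
$$(d+1)L^{d+1}(1-p)^{L-d-1}=e^{-\Omega(B^2)}.$$
Otherwise, by (1), each slab $\{|\lambda_i|\le1\}$ contains at least a quarter of the volume of $K_{t,0}$.

Suppose an affine function varies by $\omega$ over a convex body in $\mathbb R^d$. Under the uniform distribution on the body, its density is at most $d/\omega$. This follows by taking the cones from any section to the two extreme points. Applied to $\lambda_i$ on $K_{t,0}$, it gives $1/4\le2d/\omega$, so $\omega\le8d$. Thus level $t$ is anchored.

If $t=t^*$, then $K_{t,R}$ and $\{f\le f^*+\varepsilon/2\}$ are nested, and both have volume at least $2^{-t-1}$. Their intersection is large, so all $L$ draws miss it with probability at most $e^{-pL}$. ∎

*Proof of Theorem 4.1.* Consider a stage $t\le t^*$ whose earlier levels are anchored. For the analysis, let the construction of filters continue even after a check succeeds. Let $V_j$ be the potential in round $j$, and let $J$ be the first index with $V_J\le B^5$. Iterating Lemma 4.5 gives
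$$\Pr\{J\ge R\}\le\mathbf E\big[V_{R-1}\mathbf 1\{J\ge R\}\big]\le(n+1)\Big(1-\frac1{4M}\Big)^{R-1}=e^{-\Omega(B^2)}.$$
Round $0$ is safe. By Lemma 4.6, all rounds up to $\min\{J,R-1\}$ are safe except with probability $R\,2^{1-B}$.

The number of roots in a check is binomial with mean $B^7/V_j$. By the Chernoff bound, a check succeeds when $V_j\le B^5$ and fails when $V_j>4B^5$, except with probability $e^{-\Omega(B^2)}$. Therefore, except with probability $O(R\,2^{-B})$, the stage ends in a safe round with $V\le4B^5$, and the conclusions of Lemma 4.7 hold.

By induction on $t$, the set $A_{t^*}$ contains a model of loss at most $f^*+\varepsilon/2$, except with probability $O(B^{27}2^{-B})\le\delta$. If $t^*=0$, the same holds because such models fill more than half of $W$. Later stages only add candidates. The final knockout has at most $2B^8$ entries, so by Lemma 2.1 it loses at most $4\eta B^8\le\varepsilon/2$.

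It remains to count elections. There are at most $B^{27}$ rounds in total, each with $O(B^{30})$ draws. A draw and its return trials use $O(B^{24})$ walks of expected length $B^{26}$. One move takes $O(B^{56})$ elections. The expected total is $O(B^{163})$, and the arithmetic adds a polynomial factor. We have made no attempt to reduce the exponent. ∎

## 5 Adaptive Attacks and a Lower Bound

Memorylessness makes the walk reversible, and it makes a group treat a new model as it would treat one of its own members. For the losses analyzed by Liu et al., the assumption can be dropped. It suffices to combine knockouts with the three-point method of Bergou et al. (2020). In this section, ballots may contain any points of $\mathbb R^d$.

**Theorem 5.1.** *Let $f$ be $\alpha$-strongly convex and $\beta$-smooth on $\mathbb R^d$, with $\kappa=\beta/\alpha$. Suppose the server knows $\alpha$, $\beta$ and a model of loss at most $f^*+1$. For a large absolute constant $C$, put*
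$$H=\lceil\log_2(1/\varepsilon)\rceil,\qquad S=\lceil C(\kappa d+\ln(H/\delta))\rceil .$$
*If $\eta\le\varepsilon/(24qS)$, then under any adaptive attack, $2qSH$ elections produce a list of at most $q$ models that contains an $\varepsilon$-optimal one with probability at least $1-\delta$.*

*Proof.* Start with the known model. For each $\Delta=1,1/2,\dots,2^{1-H}$, run $S$ phases with step size $r=\beta^{-1}\sqrt{\alpha\Delta/(8d)}$. A phase draws $u$ uniformly from $\{\pm d^{-1/2}\}^d$. It then replaces the list by the survivors of a knockout of the points $w$ and $w\pm ru$, for $w$ in the list. This takes at most $2q$ elections.

Let $w$ be the best model before a phase. Call the phase *lucky* if $|\langle\nabla f(w),u\rangle|\ge\|\nabla f(w)\|/(2\sqrt d)$. By the Paley–Zygmund inequality, this has probability at least $3/16$ given the past. So more than $20\kappa d$ of the $S$ phases are lucky, except with probability $\delta/H$.

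If $f(w)-f^*\ge\Delta/4$, strong convexity gives $\|\nabla f(w)\|^2\ge\alpha\Delta/2$. In a lucky phase, smoothness then shows that one of $w\pm ru$ improves on $w$ by at least $\Delta/(16\kappa d)$. Over all $S$ phases, the knockouts lose at most $6qS\eta\le\Delta/4$.

Suppose the best excess loss starts at most $\Delta$. It cannot stay at least $\Delta/4$ throughout, since the lucky phases would then reduce it by more than $5\Delta/4$. It therefore falls below $\Delta/4$ at some point and ends at most $\Delta/2$. Induction over the $H$ values of $\Delta$ completes the proof. ∎

The next bound refines the usual counting argument for comparison queries (see Saha et al. 2023) by a factor of $q$.

**Theorem 5.2.** *Let $\eta=0$ and $f_y(w)=\|w-y\|^2/d$, with $y$ uniform in $W$. There is a memoryless attack with the following property. If an algorithm holds at most $N$ elections, outputs $\ell$ models, and includes an $\varepsilon$-optimal one with probability at least $1/2$, then*
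$$N\ge q\Big(\frac d2\ln\frac1{18\varepsilon}-\ln(2\ell)\Big).$$

*Proof.* Let the honest clients vote for the first best entry. The attackers choose a loser uniformly from the other $q$ entries and give it $m-qk<k$ votes. They give $k$ votes to each of the remaining $q-1$ entries. The tally is then determined by the loser.

Fix the server's randomness, and pad to exactly $N$ elections. There are $(q+1)^N$ transcripts, each of probability at most $q^{-N}$ given $y$. The output of a transcript succeeds only if $y$ lies in one of $\ell$ balls of radius $\sqrt{\varepsilon d}$. Each ball has volume at most $(18\varepsilon)^{d/2}$. Hence
$$1/2\le\ell\,(18\varepsilon)^{d/2}(1+1/q)^N\le\ell\,(18\varepsilon)^{d/2}e^{N/q}.\qquad∎$$

Thus, for constant $\kappa$ and $\delta$ and small $\varepsilon$, Theorem 5.1 is optimal up to replacing $d$ by $d+\log\log(1/\varepsilon)$.

## 6 Conclusion

The election that protects the list in LiD-FL is itself an optimization oracle. Against memoryless attacks, it gives polynomial-time minimization of every bounded convex loss on the cube, with the optimal list size and for any honest fraction.

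Two questions remain. The first is whether general convex losses can be minimized in polynomial time when the attackers remember earlier ballots. The second is how far the cost and the validation accuracy required by Theorem 4.1 can be reduced.

## Appendix A: Proof of the Poincaré Inequality

We use the following consequence of the Payne–Weinberger inequality (Payne and Weinberger 1960; Bebendorf 2003). If $K\subset\mathbb R^d$ is a convex body and $h$ is a $C^1$ function with mean $\bar h$ on $K$, then
$$\int_K(h-\bar h)^2\le\mathrm{diam}(K)^2\int_K\|\nabla h\|^2.\tag{4}$$

### A.1 Stretch Moves on One Level

**Lemma A.1.** *Let a convex body $K$ contain a simplex with vertices $c_0,\dots,c_d$ whose barycentric coordinates each vary by at most $8d$ over $K$. Then every bounded measurable $g$, with mean $\bar g$ on $K$, satisfies $\int_K(g-\bar g)^2\le O(d^{11})\,D(g)$, where*
$$D(g)=\sum_{i=0}^d\int_0^{1/d}\!\!\int_K\big(g(w)-g(c_i+e^{-u}(w-c_i))\big)^2\,dw\,du .$$

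*Proof.* The statement is affine invariant. So assume that $c_0=0$ and that $c_1,\dots,c_d$ are the standard basis vectors. Then $\mathrm{diam}(K)^2\le64d^3$.

Let $z$ be a random point of the simplex whose barycentric coordinates $(z_0,\dots,z_d)$ have the Dirichlet$(3,\dots,3)$ law. Its density $\chi$ is proportional to $\prod_i\max\{z_i,0\}^2$, which is $C^1$ on $\mathbb R^d$. Each $z_i$ has the Beta$(3,3d)$ law, which is that of the third smallest of $3d+2$ uniform variables. Hence $z_i$ has density at most $3d+2\le5d$. Also,
$$\mathbf E[z_i^{-2}]=(3d+2)(3d+1)/2\le10d^2 .$$
Put $\rho=1/(2d)$ and
$$I=\mathbf E\int_K\big(g(w)-g((1-\rho)w+\rho z)\big)^2\,dw .$$

**Bounding $I$ by $D(g)$.** For $0\le i\le d+1$, let
$$\sigma_i=1-\rho+\rho\sum_{l<i}z_l,\qquad w_i=\frac1{\sigma_i}\Big((1-\rho)w+\rho\sum_{l<i}z_lc_l\Big)\in K .$$
Then $w_0=w$ and $w_{d+1}=(1-\rho)w+\rho z$. Consecutive points differ by a stretch:
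$$w_{i+1}=c_i+e^{-u_i}(w_i-c_i),\qquad u_i=\ln(\sigma_{i+1}/\sigma_i)\in[0,1/d].$$
For fixed $z$, the map $w\mapsto w_i$ has Jacobian at least $(1-\rho)^d\ge1/2$.

The ratio $r=\sum_{l<i}z_l/(1-z_i)\in[0,1]$ is independent of $z_i$, by a standard property of the Dirichlet law. With $r$ fixed,
$$\frac{\partial u_i}{\partial z_i}=\frac{\rho(1-r)}{\sigma_{i+1}}+\frac{\rho r}{\sigma_i}\ge\rho .$$
So $u_i$ has density at most $10d^2$. Applying Cauchy–Schwarz along the path $w_0,\dots,w_{d+1}$ and changing variables gives
$$I\le(d+1)\cdot2\cdot10d^2\,D(g)\le40d^3D(g).$$

**Bounding the variance by $I$.** Extend $g$ by zero outside $K$, and let $h(w)=\mathbf E\,g((1-\rho)w+\rho z)$. Jensen's inequality gives $\int_K(g-h)^2\le I$. Since $\chi$ is $C^1$, so is $h$. Using $\int\nabla\chi=0$, we obtain
$$\nabla h(w)=-\frac{1-\rho}\rho\,\mathbf E\Big[\big(g((1-\rho)w+\rho z)-g(w)\big)\nabla\ln\chi(z)\Big].$$
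Furthermore,
$$\mathbf E\|\nabla\ln\chi(z)\|^2=\sum_{i=1}^d\mathbf E\big(2/z_i-2/z_0\big)^2\le80d^3 .$$
By Cauchy–Schwarz, $\int_K\|\nabla h\|^2\le320d^5I$. Now (4) yields
$$\int_K(g-\bar g)^2\le2\int_K(g-h)^2+2\int_K(h-\bar h)^2\le O(d^8)\,I\le O(d^{11})\,D(g).\qquad∎$$

### A.2 Joining the Levels

*Proof of Lemma 4.2.* Write $K_s=K_{s,j}$ and $g_s=g(\cdot,s)$. Let $\bar g_s$ be the mean of $g_s$ on $K_s$, and let $\|\cdot\|_s$ be the norm of $L^2(K_s,2^s\,dw)$. Set $g_0=\bar g_0=g(o)$.

Since $a=1$ on $\mathcal K_j$, we can bound $\mathcal E_a(g,g)$ from below by keeping only the moves inside $\mathcal K_j$. We count each move between levels in its downward direction, and each stretch in its contracting direction. A contraction toward a given anchor has probability density at least $\frac14\cdot\frac1L\cdot\frac d2\cdot e^{-1}$ in $u$. Hence
$$\mathcal E_a(g,g)\ge\frac14\sum_{s=1}^t\|g_s-g_{s-1}\|_s^2+\frac d{8eL}\sum_{s=1}^{t-1}2^sD_s(g_s),$$
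where $D_s$ is the form in Lemma A.1 for $K_s$ and the simplex that anchors level $s$.

Let $\xi_s=\|g_s-\bar g_{s-1}\|_s$. Since $K_s\subseteq K_{s-1}$,
$$\xi_s\le\|g_s-g_{s-1}\|_s+\sqrt2\,\|g_{s-1}-\bar g_{s-1}\|_{s-1},$$
where the last term is absent for $s=1$. Lemma A.1 therefore gives $\sum_s\xi_s^2\le O(d^{10}L)\,\mathcal E_a(g,g)$.

By (1), each level of $\mathcal K_j$ has $\pi$-mass between $1/2$ and $1$. So $|\bar g_s-\bar g_{s-1}|\le\sqrt2\,\xi_s$, and hence $\|g_s-g(o)\|_s\le\sqrt2\sum_{l\le t}\xi_l$. Squaring and summing over $s$ gives
$$\int_{\mathcal K_j}(g-g(o))^2\,d\pi\le2t^2\sum_s\xi_s^2\le O(t^2d^{10}L)\,\mathcal E_a(g,g).$$
Since $t,d\le B$ and $L=B^7$, the coefficient is $O(B^{19})$. This is at most $B^{20}$ when $B_0$ is large enough. ∎
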